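\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title[Inventory removal and bankruptcy without factorization]{\bf Inventory removal and bankruptcy without Wiener--Hopf factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boxma, Essifi and Janssen analysed an $M/G/1$ queue with load below one, in which spare capacity goes into an inventory that is removed at a level-dependent rate $\omega(x)$. We give a short proof of their steady-state results for constant and for linear $\omega(\cdot)$. By a maximum principle it is enough to write down one decaying solution of an equation on the half-line. For a constant rate this is an exponential, and for a linear rate it is a Gaussian average of exponentials. The argument applies to every service requirement distribution, so the rationality assumption in the linear case can be dropped. For the associated insurance model, with constant bankruptcy rate and positive safety loading, the bankruptcy probability is then read off from the queue.

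\medskip\noindent
Keywords: $M/G/1$ queue, inventory, bankruptcy probability, level crossing, maximum principle, Hermite function.

\medskip\noindent
2020 Mathematics Subject Classification: 60K25, 90B22, 91G05.
\end{abstract}

\maketitle

\section{Introduction}
This paper returns to two models treated by Boxma, Essifi and Janssen \cite{BEJ}. The first is an $M/G/1$ queue whose server produces to stock when there is nobody to serve; a stock of size $x$ is removed at rate $\omega(x)$. The second is a Cram\'er--Lundberg risk process in which a deficit of size $x$ leads to bankruptcy at rate $\omega(x)$. This notion of bankruptcy is due to Albrecher, Gerber and Shiu \cite{AGS}. For exponential jumps, the risk model was solved in \cite{AL} and the queue in \cite{ABEK}, for several rate functions.

The main result of \cite{BEJ} is a collection of formulas, in two parts. (i) For a constant rate and general jumps, they give the steady state of the queue and the bankruptcy probability. Each is obtained from a Wiener--Hopf problem. (ii) For $\omega(x)=ax$ and service requirements with a rational transform, a third Wiener--Hopf problem reduces the queue to a singular differential equation with unknown constants. For exponential service requirements that equation is solved and the constants are found. This takes an appendix, which works on the two sides of the singularity and separates integer from non-integer values of a parameter. The inventory density is expressed in Hermite polynomials or, following \cite{ABEK}, in a Kummer function.

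Other routes to the bankruptcy probability in (i) are known. Landriault, Renaud and Zhou \cite{LRZ} use scale functions. The shortest earlier argument known to us is that of Albrecher and Ivanovs \cite{AI}; related decompositions are in \cite{BM,BKM}. These three papers cover general L\'evy processes, and they take the Wiener--Hopf factorization of such a process as input. Li and Palmowski \cite{LP} describe exit problems with a general killing rate through Volterra equations. For (ii) we know of no treatment other than those in \cite{BEJ,ABEK}.

We prove (i) and (ii) by one argument. The inventory density satisfies an equation $Lf=\omega f$ on $(0,\infty)$, where $L$ has the exponentials as eigenfunctions. Looking at a maximum shows that this equation has, up to a factor, only one solution that vanishes at infinity. So it suffices to exhibit one. For a constant rate this takes a line, and for a linear rate it takes one integration by parts. No factorization, counting of complex zeros or analysis of singularities is needed. From probability we use Wald's identity, the compensation formula for jumps, and the limit theorem for regenerative processes. The linear case comes out for arbitrary service requirements with load below one, which appears to be new.

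The individual devices are classical. The starting point is level crossing \cite{Brill}, as in \cite{BEJ}, and we rederive the equation we need. The maximum principle is the usual one for Markov generators. Our solution in the linear case comes from Laplace's contour integral method (see \cite{St}), and is an analogue of the Airy integral. The Airy function itself occurs in the Brownian bankruptcy model \cite{GSY}. A version for stable processes occurs in Profeta's formula for the first passage area \cite[Proposition~6]{Pr}, which builds on \cite{LS}.

Section~\ref{model} fixes the notation, and Section~\ref{main} contains the part of the proof that is common to both rates. Part (i) is completed in Section~\ref{const} and part (ii) in Section~\ref{lin}.

\section{Model description}\label{model}
Let $S_t$ be a compound Poisson process with rate $\lambda>0$ and positive jumps. We write $B$ for a generic jump, independent of everything else, and $\beta(s)=\E e^{-sB}$. For $x>0$ the rate $\omega(x)$ is either a constant $\omega>0$, or $ax$ with $a>0$. We put $\omega(x)=0$ for $x\le0$.

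\subsection{Queueing/inventory model}
Let $V_t$ be the workload minus the inventory at time $t$. It decreases at unit speed and jumps upwards together with $S_t$. In addition it jumps to $0$ at rate $\omega(-V_t)$; such a jump is a removal. We assume that $\rho:=\lambda\E B<1$.

We shall see that $V_t$ converges in law to a random variable $V$ with a density $v$. Let $F$ be its distribution function. The workload and inventory densities are $v_+(x)=v(x)$ and $v_-(x)=v(-x)$, $x>0$. Their Laplace transforms are $\phi_+$ and $\phi_-$, and the mean inventory is $\E I=\int_0^\infty xv_-(x)\,dx$. For $\re s\ge0$ put
\[
p(s)=1-\lambda\int_0^\infty e^{-sb}\,\PP(B>b)\,db,\qquad
\psi(s)=sp(s)=s-\lambda(1-\beta(s)).
\]
Note that $|p(s)-1|\le\rho$, so $p(s)\ne0$.

\subsection{Insurance risk model}
The surplus is $C_t=x+ct-S_t$, with initial capital $x\in\mathbb R$ and premium rate $c$. Here the assumption is $c>\lambda\E B$. Bankruptcy occurs at rate $\omega(-C_t)$, so its probability $u(x)$ is given by
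\begin{equation}\label{u}
1-u(x)=\E\exp\Big(-\int_0^\infty\omega(-C_t)\,dt\Big).
\end{equation}

\section{Main equations}\label{main}
Only the queue is considered in this section. The insurance model will not need equations of its own.

\subsection{Steady state and level crossing}
Put $X_t=t-S_t$. Since $X_t\to\infty$, a removal eventually occurs from any initial state. Start from $V_0=0$ and let $T$ be the time of the first removal. Then $V_t=-X_t$ for $t<T$, and $T$ is the time at which $\int_0^t\omega(X_r)\,dr$ reaches an independent unit exponential variable $\eta$. In particular $T$ has a density. As $X$ rises at unit speed and jumps only downwards,
\[
\int_0^{X_t}\omega(x)\,dx\le\int_0^t\omega(X_r)\,dr\le\eta,\qquad t\le T.
\]
So $X_{T\wedge t}$ is at most $\eta/\omega$ in the constant case and $\sqrt{2\eta/a}$ in the linear case. Wald's identity $(1-\rho)\E(T\wedge t)=\E X_{T\wedge t}$ now gives $\E T<\infty$.

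A right-continuous regenerative process whose cycle length is non-lattice with finite mean converges in law to its cycle average \cite[Theorem~VI.1.2]{As}. Thus $V$ exists, and for Borel $f\ge0$,
\begin{equation}\label{cycle}
\E f(V)=\frac1{\E T}\,\E\int_0^Tf(V_t)\,dt.
\end{equation}
In particular $\E\,\omega(-V)=\E\eta/\E T$ is positive and finite.

Since $V_T=V_0$, the path crosses almost every level as often by drifting down as by jumping up. Hence
\[
\int_0^Tf(V_t)\,dt=\sum_{0<t\le T}\int_{V_{t-}}^{V_t}f(y)\,dy .
\]
Take expectations, and replace the sum by the time integral against the jump rates (the compensation formula). By \eqref{cycle},
\[
\E f(V)=\lambda\,\E\int_V^{V+B}f(y)\,dy+\E\Big[\omega(-V)\int_V^0f(y)\,dy\Big].
\]
This says that $V$ has the density
\begin{equation}\label{bal}
v(y)=\lambda\,\PP(V\le y<V+B)+\mathbf 1_{\{y<0\}}\,\E[\omega(-V);\,V\le y].
\end{equation}
Integrating over $y\in\mathbb R$ gives a normalization in terms of $v_-$ alone:
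\begin{equation}\label{norm}
\int_0^\infty x\,\omega(x)v_-(x)\,dx=1-\rho.
\end{equation}

\subsection{The inventory side}
For $y=-x<0$, Equation \eqref{bal} reads
\begin{equation}\label{inv}
v_-(x)=\lambda\,\E\int_x^{x+B}v_-(y)\,dy+\int_x^\infty\omega(y)v_-(y)\,dy.
\end{equation}
The right side is continuous on $[0,\infty)$, is positive at $0$, and tends to $0$ at infinity. So the same holds for $v_-$, once we define $v_-(0)$ by continuity. As $v_-$ is bounded and continuous, we may differentiate \eqref{inv}. We find that $v_-$ solves
\begin{equation}\label{L}
Lf(x):=-f'(x)+\lambda\,\E[f(x+B)-f(x)]=\omega(x)f(x),\qquad x>0.
\end{equation}
The operator $L$ acts on exponentials by
\begin{equation}\label{eig}
Le^{-zx}=\psi(z)e^{-zx},\qquad\re z\ge0.
\end{equation}

\begin{lemma}\label{max}
Let $h:[0,\infty)\to\mathbb R$ be a continuous solution of \eqref{L} that tends to $0$ at infinity and is not identically zero. Then $v_-=Kh$ for a constant $K$.
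\end{lemma}

\begin{proof}
The function $f=h-h(0)v_-/v_-(0)$ solves \eqref{L} and vanishes at $0$ and at infinity. If it took a positive value, it would have a positive global maximum at some $x>0$. There $Lf(x)\le0<\omega(x)f(x)$, which is impossible. The same applies to $-f$. So $f=0$, and $h$ is a non-zero multiple of $v_-$.
\end{proof}

\subsection{The workload side}
For $y>0$, Equation \eqref{bal} reads
\[
v_+(y)=\lambda\int_0^y\PP(B>y-x)v_+(x)\,dx+\lambda\int_0^\infty\PP(B>y+x)v_-(x)\,dx.
\]
Taking Laplace transforms, we obtain $\phi_+$ from $v_-$:
\begin{equation}\label{work}
p(s)\phi_+(s)=\lambda\int_0^\infty\PP(B>b)\int_0^be^{-s(b-x)}v_-(x)\,dx\,db,\qquad\re s\ge0.
\end{equation}
If $e^{-zx}$ with $\re z>0$ is put in place of $v_-(x)$, the inner integral is $(e^{-zb}-e^{-sb})/(s-z)$, and the right side becomes
\begin{equation}\label{quot}
\frac{p(s)-p(z)}{s-z}.
\end{equation}
Here and below, such quotients are defined by continuity at $s=z$.

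\section{Analysis for a constant rate}\label{const}
\subsection{Queueing model}
On $[0,\infty)$ the function $\psi$ increases strictly from $0$ to $\infty$, because $\psi'\ge1-\rho$. Let $\delta>0$ solve $\psi(\delta)=\omega$. By \eqref{eig}, Lemma~\ref{max} applies to $h(x)=e^{-\delta x}$. Equation \eqref{norm} gives $K\omega/\delta^2=1-\rho$, and \eqref{work} and \eqref{quot} give $\phi_+$. This proves the first result.

\begin{theorem}\label{thq}
Let $\rho<1$ and let the removal rate be a constant $\omega>0$. With $K=(1-\rho)\delta^2/\omega$, for $x>0$ and $\re s\ge0$,
\[
v_-(x)=Ke^{-\delta x},\qquad
\phi_-(s)=\frac K{s+\delta},\qquad
\phi_+(s)=\frac K\delta\,\frac{\delta\psi(s)-\omega s}{(s-\delta)\psi(s)}.
\]
\end{theorem}

\begin{example}[Exponential service requirements]
Let $\PP(B>b)=e^{-\mu b}$. Then $p(s)=(s+\mu-\lambda)/(s+\mu)$, and the right side of \eqref{work} is $\lambda\phi_-(\mu)/(s+\mu)$. So, for the constant as well as the linear rate,
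\begin{equation}\label{expo}
v_+(x)=r_1e^{-(\mu-\lambda)x},\qquad r_1=\lambda\phi_-(\mu).
\end{equation}
For the constant rate, $r_1=\lambda K/(\mu+\delta)$.
\end{example}

\subsection{Insurance model}
First let $c=1$. For a constant rate, the last term of \eqref{bal} is $\omega(-y)F(y)$. So $F$ is Lipschitz, is continuously differentiable away from $0$, and satisfies
\begin{equation}\label{harm}
F'(y)+\lambda\,\E[F(y-B)-F(y)]-\omega(-y)F(y)=0,\qquad y\ne0.
\end{equation}
Put $Q_t=\exp(-\int_0^t\omega(-C_r)\,dr)$. Between claims, $Q_tF(C_t)$ has derivative $Q_t[F'(C_t)-\omega(-C_t)F(C_t)]$, except at the isolated times when $C_t=0$. At a claim it jumps by $Q_t[F(C_{t-}-B)-F(C_{t-})]$. By the compensation formula and \eqref{harm}, the two contributions cancel in expectation. Hence $\E[Q_tF(C_t)]=F(x)$ for all $t$. Let $t\to\infty$. Since $C_t\to\infty$, bounded convergence and \eqref{u} give
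\begin{equation}\label{dual}
u(x)=\PP(V>x),\qquad x\in\mathbb R.
\end{equation}
By Theorem~\ref{thq}, $F(-x)=(K/\delta)e^{-\delta x}$ for $x\ge0$, and
\[
\int_0^\infty e^{-sx}F(x)\,dx=\frac{\phi_-(0)+\phi_+(s)}s
=\frac K\delta\,\frac{\psi(s)-\omega}{(s-\delta)\psi(s)},\qquad\re s>0.
\]
For general $c$, apply this to the process $C_{t/c}$. It has premium rate $1$, claim rate $\lambda/c$ and bankruptcy rate $\omega/c$. We arrive at the second result.

\begin{theorem}\label{thi}
Let $c>\lambda\E B$ and let the bankruptcy rate be a constant $\omega>0$. Put $\psi_c(s)=cs-\lambda(1-\beta(s))$, and let $\delta_c>0$ solve $\psi_c(\delta_c)=\omega$. Then
\begin{align*}
u(-x)&=1-\frac{(c-\lambda\E B)\delta_c}{\omega}\,e^{-\delta_cx},&&x\ge0,\\
\int_0^\infty e^{-sx}u(x)\,dx&=\frac1s-\frac{(c-\lambda\E B)\delta_c}{\omega}\,
\frac{\psi_c(s)-\omega}{(s-\delta_c)\psi_c(s)},&&\re s>0.
\end{align*}
\end{theorem}

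When $u$ is integrable on $(0,\infty)$, as it is in the setting of \cite{BEJ}, the second formula extends to $\re s=0$ by continuity.

\begin{remark}
In \cite{BEJ} the authors ask for a queueing model that is dual to the risk model. Equation \eqref{dual} shows that, for a constant rate and $c=1$, their own queue satisfies the steady-state duality relation. Moreover, Theorem~\ref{thq} gives
\[
\E e^{-sV}=\phi_+(s)+\phi_-(-s)=\frac{1-\rho}{p(s)}\cdot\frac\delta{\delta-s},\qquad\re s=0.
\]
So $V$ is distributed as the ordinary $M/G/1$ workload minus an independent exponential variable with rate $\delta$. Together with \eqref{dual}, this is the Cram\'er--Lundberg case of the first identity in \cite[Proposition~1]{AI}.
\end{remark}

\section{Analysis for a linear rate}\label{lin}
We now take $\omega(x)=ax$ in the queue. By \eqref{eig} and an integration by parts, one expects $\int G(z)e^{-zx}\,dz$ to solve \eqref{L} when $aG'=\psi G$. Such a $G$ contains the factor $e^{(z-\lambda)^2/(2a)}$, which is a Gaussian weight on the line $\re z=\lambda$. This motivates the following definition. Let $Z$ be standard normal, and put
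\begin{equation}\label{def}
\zeta=\lambda+i\sqrt a\,Z,\qquad
g(z)=\exp\Big(\frac\lambda a\int_0^z\beta(s)\,ds\Big),\qquad
h(x)=\E\big[g(\zeta)e^{-\zeta x}\big].
\end{equation}
Here $\re z>0$, and the integral is along the segment from $0$ to $z$.

We check the hypotheses of Lemma~\ref{max}. Since $|\beta|\le1$, we have $|g(z)|\le e^{\lambda|z|/a}$. Hence $h$ is entire and may be differentiated under the expectation. For real $x$ it is real, because $g(\bar z)=\overline{g(z)}$ and $Z$ is symmetric, and $|h(x)|\le e^{-\lambda x}\,\E|g(\zeta)|$. Next, $e^{\lambda x}h(x)$ is the Fourier transform of an integrable function without zeros. So $h$ is not identically zero on $\mathbb R$, and, being entire, it is not identically zero on $[0,\infty)$.

To verify \eqref{L}, fix $x>0$ and put $f(z)=g(z)e^{-zx}$, so that $af'=(\lambda\beta-ax)f$. Integration by parts against the normal density gives
\[
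\E[(\zeta-\lambda)f(\zeta)]=-a\,\E f'(\zeta)=\E[(ax-\lambda\beta(\zeta))f(\zeta)].
\]
Since $\psi(z)=z-\lambda+\lambda\beta(z)$, this and \eqref{eig} yield
\[
Lh(x)=\E[\psi(\zeta)f(\zeta)]=ax\,h(x).
\]
Thus $v_-=Kh$. As $|e^{-\zeta x}|=e^{-\lambda x}$, we can integrate under the expectation in \eqref{norm}, in \eqref{work}, and in the definitions of $\phi_-$ and $\E I$. This proves the third result.

\begin{theorem}\label{thl}
Let $\omega(x)=ax$ with $a>0$, and let the service requirements have any distribution with $\rho<1$. With $\zeta$ and $g$ as in \eqref{def}, for $x>0$ and $\re s\ge0$,
\begin{gather*}
v_-(x)=K\,\E\big[g(\zeta)e^{-\zeta x}\big],\qquad
K=\frac{1-\rho}{2a\,\E[g(\zeta)\zeta^{-3}]},\qquad
\E I=K\,\E\big[g(\zeta)\zeta^{-2}\big],\\
\phi_-(s)=K\,\E\Big[\frac{g(\zeta)}{s+\zeta}\Big],\qquad
\phi_+(s)=\frac K{p(s)}\,\E\Big[g(\zeta)\,\frac{p(s)-p(\zeta)}{s-\zeta}\Big].
\end{gather*}
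\end{theorem}

It remains to put these formulas in the form they have in \cite{BEJ}.

\subsection{Rational transforms}
Let $\beta=N/D$ in lowest terms, with $\deg N<\deg D=m$. Since $N(0)=D(0)$, the product $Dp=D-\lambda(D-N)/s$ is a polynomial of degree $m$. So $D(s)(p(s)-p(\zeta))/(s-\zeta)$ is a polynomial in $s$ of degree less than $m$, whose coefficients grow at most polynomially in $\zeta$. Theorem~\ref{thl} becomes
\[
\phi_+(s)=\frac{R_m(s)}{(s-\lambda)D(s)+\lambda N(s)},\qquad
R_m(s)=Ks\,\E\Big[g(\zeta)D(s)\frac{p(s)-p(\zeta)}{s-\zeta}\Big],
\]
where $R_m$ is a polynomial of degree at most $m$ with $R_m(0)=0$. This is the form found in \cite{BEJ}. There $R_m$ and $\E I$ are the unknowns in the differential equation for $\phi_-$, and they are determined for $m=1$. Here all three are given for every $m$.

\subsection{Exponential service requirements}
Let $\beta(s)=\mu/(\mu+s)$ with $\mu>\lambda$. Using principal powers, put
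\[
\sigma=\frac{\lambda\mu}a,\qquad\xi=\frac{\lambda+\mu}{\sqrt a},\qquad
H_\nu(y)=\E(y+iZ)^\nu\quad(y>0,\ \nu\in\mathbb R).
\]
This is a standard integral for the Hermite function \cite[\S\S12.5, 12.7]{NIST}. For $\nu=0,1,2,\dots$ it is the Hermite polynomial $(-1)^\nu e^{y^2/2}(d/dy)^\nu e^{-y^2/2}$. For every $\nu$ it equals $2^{\nu/2}U(-\frac\nu2,\frac12,\frac{y^2}2)$, where $U$ is Kummer's function of the second kind.

Now $g(z)=(1+z/\mu)^\sigma$, so $Kg(\zeta)=\kappa(\xi+iZ)^\sigma$ for a constant $\kappa$, and
\[
v_-(x)=\frac{\kappa e^{-\lambda x}}{\sqrt{2\pi}}\int_{-\infty}^\infty(\xi+i\theta)^\sigma e^{-i\sqrt a\,x\theta-\theta^2/2}\,d\theta.
\]
Replace $\theta$ by $\theta-i\sqrt a\,x$. Cauchy's theorem allows this, since $\re(\xi+i\theta)>0$ in the strip crossed and the integrand has Gaussian decay there. We get
\begin{equation}\label{herm}
v_-(x)=\kappa\,e^{-\lambda x-ax^2/2}H_\sigma(\xi+\sqrt a\,x),\qquad x>0.
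\end{equation}
This holds for all $\sigma>0$, and contains both the Kummer formula and the Hermite polynomial formulas of \cite{BEJ,ABEK}. The workload density is given by \eqref{expo}. The constants are
\begin{gather*}
\frac1\kappa=\frac a{1-\rho}\int_0^\infty x^2e^{-\lambda x-ax^2/2}H_\sigma(\xi+\sqrt a\,x)\,dx,\\
r_1=\frac{\lambda\kappa}{\sqrt a}\,H_{\sigma-1}(\xi),\qquad
\E I=\frac{\kappa H_\sigma(\xi)-r_1}a.
\end{gather*}
The first formula is \eqref{norm}. The second is $r_1=\lambda\phi_-(\mu)$, evaluated by Theorem~\ref{thl} with $\mu+\zeta=\sqrt a\,(\xi+iZ)$. The third is \eqref{inv} at $x=0$, which reads $v_-(0)=r_1+a\,\E I$.

\begin{remark}
Expanding $1/(\mu+\zeta-w)$ as a geometric series gives
\[
\phi_-(\mu-w)=\kappa\sum_{k=0}^\infty a^{-(k+1)/2}H_{\sigma-k-1}(\xi)\,w^k,\qquad|w|\le\mu.
\]
These are, in closed form, the coefficients $c_k$ that the appendix of \cite{BEJ} obtains from a recursion and two boundary conditions.
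\end{remark}

\end{document}
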